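# The Infinite-Horizon Closure of Deep Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) are universal on sequences of bounded length. We determine what they can compute when the length is unbounded. For every stationary ergodic task without feedback and every depth $L$, we give an exact formula for the least long-run squared error of a stable $L$-layer SSM with arbitrary width and continuous gates. The error is the conditional variance of the target given the input history and a canonical family of observables, defined by running two replicas of the task on the same input.

The formula has three main consequences. Linearity in the hidden state costs nothing: orthogonal selective layers replace non-expansive or locally attracting nonlinear layers one for one, uniformly in time and without a fading-memory assumption. Non-negative diagonal transitions, as in Mamba, add nothing at any depth to the closure of fading-memory filters. Complex diagonal transitions descend exactly one step per layer in the derived series of the group that drives the task.

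## 1 Introduction

SSMs such as S4 (Gu et al., 2022) and Mamba (Gu and Dao, 2023) replace the nonlinear update of a recurrent network by one that is linear in the hidden state. Muca Cirone et al. (2024) asked how much such recurrences can achieve. Writing them as linear controlled differential equations (CDEs), they showed that on a bounded time interval one dense layer is universal, and that chains of diagonal layers become universal as the depth grows.

On a bounded interval, however, a wide model can simply record its input. A recurrence is meant to run indefinitely with a state of fixed size, and this regime is understood mainly at two extremes. One is fading memory, where the distant past is irrelevant. The other is exact tracking of groups and automata, where the target has a given algebraic structure. A general nonlinear recurrent network belongs to neither class, since it may forget some information and carry other information forever.

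**Contributions.** We characterize the infinite-horizon closure at every depth, with no algebraic, smoothness or forgetting assumption on the target.

1. In Sec. 3 we attach to each task an increasing sequence of $\sigma$-algebras $\mathcal M_L$, defined without reference to any architecture. Theorem 4.1 shows that the optimal error at depth $L$ is the conditional variance given $\mathcal M_L$.
2. The lower bound also covers non-expansive nonlinear layers, while orthogonal linear layers attain it. Stable nonlinear networks can therefore be linearized layer for layer, for all time (Cor. 4.2).
3. We compute the optimal error of non-negative diagonal SSMs on all tasks, and of complex diagonal SSMs on all group tasks (Thm. 4.3). Every stable one-layer recurrence is described by a group task (Prop. 4.4).
4. The formula persists for models started from a fixed state, and for any function of finite words whose long-run statistics are ergodic (Thm. 5.1).

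## 2 State-space Models

### 2.1 The model class

Tokens $u_n$ lie in a compact metric space $U$, such as a vocabulary or a set of unit-time path segments. The *history* is $x_n=(u_n,u_{n-1},\dots)\in\mathbb X:=U^{\mathbb N}$, with the product topology. Continuous functions on $\mathbb X$ are the fading-memory filters.

**Definition 2.1.** A *network of depth $L$* has states $z^k_n\in\mathbb R^{N_k}$, $1\le k\le L$, and output $o_n$, given by

$$z^k_n=\Psi^k(x_n,z^{<k}_{n-1},z^k_{n-1}),\qquad o_n=r(x_n,z_n),\tag{1}$$

where $\Psi^k$ and $r$ are continuous. Each layer is of one of two types:

- *linear*: $\Psi^k=A^k(x_n,z^{<k}_{n-1})\,z^k_{n-1}+b^k(x_n,z^{<k}_{n-1})$;
- *non-expansive*: $\Psi^k$ is 1-Lipschitz in its last argument for the Euclidean norm.

An *SSM* has only linear layers. It is *orthogonal* if every $A^k$ is orthogonal and every $b^k$ is zero.

Gates may also read $z^{<k}_n$, which is a continuous function of their arguments. The definition covers dense, diagonal and delta-rule layers, with continuous token-wise maps, skip connections and short convolutions.

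**Remark 2.2.** Letting gates read $x_n$ strengthens our lower bounds. For a finite vocabulary $U=\{1,\dots,q\}$ it costs the constructions one scalar unit. Indeed, the time-invariant recurrence $m_n=(m_{n-1}+u_n)/(q+2)$ computes a continuous injective function of $x_n$. Our networks are then ordinary stacks preceded by one S4 unit, which we do not count in the depth.

### 2.2 Known properties of deep recurrences

On bounded horizons, Walker et al. (2025) extended the universality of dense linear CDEs to several sparse structures. Heo et al. (2026) relate depth to Lie algebra extensions, and Zubić et al. (2026) prove finite-precision lower bounds for function composition.

On infinite horizons, fading-memory targets can be approximated by linear or state-affine systems with suitable readouts (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018). Gonon and Ortega (2020) give the mean-square version, which corresponds to $L=0$ below. Gonzalez et al. (2025) show, under regularity assumptions, that a recurrence with negative Lyapunov exponent can be evaluated by a number of linear recurrences logarithmic in the horizon.

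Beyond fading memory, work has concentrated on state tracking (Merrill et al., 2024; Sarrof et al., 2024; Grazzi et al., 2025). Shakerinava et al. (2026) show that, at finite precision, $L$ complex diagonal layers track exactly the finite groups of derived length at most $L$. The closest work is Rochau (2027), who characterizes the finite groups decided by bounded continuous stacks with prescribed block sizes. Such results decide whether a model can be correct on every word of an algebraic task. We compute the optimal average error for arbitrary tasks.

Our tools come from ergodic theory. Lemmas A.1, A.3 and A.4(a), and the kernel argument in Appendix B, adapt the theory of isometric extensions of Furstenberg (1977) and Zimmer (1976). Making a measurable cocycle continuous goes back to Kočergin (1976), Rudolph (1986) and Lindenstrauss (1999). We need a causal version, and we prove all these lemmas in the form used here. The answer turns out to differ from the Furstenberg–Zimmer distal factor (Prop. 4.5(c)).

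## 3 Memory as Rigidity

**Definition 3.1.** A *task* is a stationary ergodic process $(u_n,Y_n)_{n\in\mathbb Z}$, with $Y_n$ in a compact metric space, which has *no feedback*. This means that $(u_n)_{n>0}$ is conditionally independent of $\mathcal F_0:=\sigma(u_n,Y_n:n\le0)$ given $x_0$. A *target* is $y_n=y_0\circ T^n$, where $T$ is the shift and $y_0$ is bounded and $\mathcal F_0$-measurable.

The main example of $Y_n$ is the state of an arbitrary recurrence $Y_n=\varphi(u_n,Y_{n-1})$ in a stationary regime. The tokens need not be independent. We write $(\Omega,\mathcal F,P)$ for the path space of the task, and $\mathcal U=\sigma(u_n:n\in\mathbb Z)$.

A network starts at time 0 from a random state $z_0$. Its run is *stable* if $\sup_n\mathbb E|z_n|^2<\infty$. Its *long-run risk* is

$$R=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E(y_n-o_n)^2 .$$

Our lower bounds allow $z_0$ to depend on anything, and our constructions take it to be a function of the past. Deterministic initial states are treated in Sec. 5. The question is the following.

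> *Which information can $L$ layers carry forever, when it cannot be read off the recent input?*

A *factor* is a shift-invariant $\sigma$-algebra $\mathcal B\supseteq\mathcal U$. All $\sigma$-algebras are taken modulo null sets. Two *replicas over $\mathcal B$* are conditionally independent copies of the process given $\mathcal B$. Together they form a stationary process, and we mark the second copy with a prime. An *observable* is a square-integrable process $v_n=v_0\circ T^n$ in some $\mathbb R^N$.

**Definition 3.2.** An observable is *rigid over $\mathcal B$* if, for replicas over $\mathcal B$, the distance $|v_n-v_n'|$ almost surely does not depend on $n$.

A *tower of height $L$* is a list of observables $v^1,\dots,v^L$ such that each $v^k_0$ is $\mathcal F_0$-measurable, and $v^k$ is rigid over the factor generated by the inputs and $v^1,\dots,v^{k-1}$.

The *$L$-th memory* $\mathcal M_L$ is the $\sigma$-algebra generated by $x_0$ and the time-zero values of all towers of height $L$.

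Thus $\mathcal M_0=\sigma(x_0)$. The next level adds the quantities in which two copies of the task, fed the same input, neither merge nor drift apart.

## 4 Expressivity on an Infinite Horizon

### 4.1 Characterization of the closure

**Theorem 4.1.** *Fix a task, a target and $L\ge0$, and let*

$$\mathcal E_L:=\mathbb E\big(y_0-\mathbb E[y_0\mid\mathcal M_L]\big)^2 .$$

1. *Every stable run of a network of depth $L$, of any width, has $R\ge\mathcal E_L$.*
2. *For every $\epsilon>0$ there is an orthogonal SSM of depth $L$, with bounded states, such that $\mathbb E(y_n-o_n)^2\le\mathcal E_L+\epsilon$ for all $n\ge0$.*

*In particular, the infinite-horizon closure at depth $L$ consists exactly of the $\mathcal M_L$-measurable targets.*

The two parts are proved in Appendices B and C.

### 4.2 Linear and nonlinear layers

Consider a task whose state $Y=(Y^1,\dots,Y^L)$ obeys a recursion of the form (1), with arbitrary continuous $\Psi^k$. Call layer $k$ *locally attracting* if, almost surely, every sufficiently small perturbation of $Y^k_0$ dies out when the inputs and lower layers are unchanged. For $C^2$ updates this holds whenever the layer's top Lyapunov exponent is negative, by the stable manifold theorem (Ruelle, 1979). It does not imply that the layer forgets its initial state.

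**Corollary 4.2.** *Suppose each of the $L$ layers is non-expansive or locally attracting. Then there is an orthogonal SSM of depth $L$ such that, almost surely and for all $n\ge0$, $Y_n$ is a fixed Borel function of $(x_n,z_n)$. Hence for every $\epsilon>0$ some continuous readout gives*

$$\sup_{n\ge0}\mathbb E|Y_n-o_n|^2\le\epsilon .$$

*A non-expansive layer of width $N$ is replaced by an orthogonal layer of width $N+1$.*

Only the readout depends on $\epsilon$. The forgetful part of the nonlinear computation moves into the gates and the readout, and the linear state carries the rest.

### 4.3 The Diagonal Case

A *group task* has $Y_n=g_n$ in a compact Lie group $K$, possibly finite, with

$$g_n=\alpha(x_n)\,g_{n-1}.$$

Here $\alpha$ is Borel, and $g_0$ is Haar distributed and independent of $\mathcal U$. Like every task, it is required to be ergodic. Put $K_0=K$, and let $K_{j+1}$ be the closure of the commutator subgroup of $K_j$.

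**Theorem 4.3.**

1. *On every task and at every depth, the infimum of $R$ over stable SSMs with non-negative diagonal transitions is $\mathcal E_0$.*
2. *On a group task with target $F(x_n,g_n)$, the infimum of $R$ over stable complex diagonal SSMs of depth $L$ is*

$$\mathbb E\Big(F(x_0,g_0)-\int_{K_L}F(x_0,g_0c)\,dc\Big)^2 .$$

Part 1 concerns the mean-square closure and not the size of the approximating model. It is therefore compatible with Mamba being much more efficient than S4. Part 2 extends the derived-length criterion for finite groups to an exact error formula. It applies well beyond word problems.

**Proposition 4.4.** *If $v$ is a tower of height one, there are a group task and a Borel map $F$ such that $(u_n,v_n)_n$ has the law of $(u_n,F(x_n,g_n))_n$.*

By the proof of Corollary 4.2, every non-expansive or locally attracting one-layer recurrence thus has a compact group behind it. One dense layer always reproduces the recurrence, while the derived series of the group determines what diagonal layers recover.

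### 4.4 Chaining

**Proposition 4.5.**

(a) *Let the $u_n$ be independent fair bits and let $\theta$ be irrational. On $(\mathbb R/\mathbb Z)^L$ set*

$$Y^1_n=Y^1_{n-1}+\theta u_n,\qquad Y^k_n=Y^k_{n-1}+Y^{k-1}_{n-1},$$

*with $Y_0$ uniform and independent of the tokens. For $y_n=\cos2\pi Y^L_n$ we have $\mathcal E_L=0$ and $\mathcal E_{L-1}=\operatorname{Var}y_0$.*

(b) *If the process of two replicas over $\mathcal U$ is ergodic, then $\mathcal E_L=\mathcal E_0$ for every $L$ and every target.*

(c) *For constant input and the stationary $\pm1$ Thue–Morse target, $\mathcal E_L=1$ for every $L$.*

In (a), the target is an iterated sum of the input modulo 1, and removing one layer reduces every network to the error of the constant predictor. This holds for dense layers too. In (c), the process is a two-point extension of the dyadic odometer, so it is distal of height two. It is out of reach because its second step depends on infinitely many observables of the first.

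### 4.5 Proof Idea

Time averaging turns a run of a network into a stationary process. Condition on the input and on the layers below a given one. The conditional covariance of a linear layer cannot gain rank, and replicas of a non-expansive layer cannot move apart. Stationarity forces equality in both cases, so the layer is orthogonal after a change of coordinates. We then show that it can correlate with the task only through rigid observables of the task itself. A descending chain argument shows that finitely many of these suffice.

Conversely, a tower obeys orthogonal recursions with measurable gates. Replacing these by nearby continuous gates fails, because rare errors accumulate and an orthogonal layer never forgets them. We instead repay each error slowly over the following steps. The repayment is a uniformly small measurable change of the gate, so the procedure can be iterated. It converges to a continuous gate with no drift.

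## 5 Fixed Initial States

Let $U$ be finite, let $(u_n)$ be stationary, and let $Y_n=F(u_1,\dots,u_n)$ for an arbitrary map $F$ from words to a compact metric space. The network now starts from a deterministic state. It reads the padded history $x_n=(u_n,\dots,u_1,*,*,\dots)$, and its maps are continuous on the compact space of finite and infinite histories. In Remark 2.2 this corresponds to $m_0=0$.

**Theorem 5.1.** *Suppose that the law of $(u_{t+k},Y_{t+k})_k$, with $t$ uniform in $\{1,\dots,N\}$, converges weakly to an ergodic law $P$. Then $P$ is a task. For $y_n=f(Y_n)$ with $f$ continuous, the infimum of $R$ over stable networks of depth $L$ equals $\mathcal E_L$, computed under $P$. It is approached by SSMs with orthogonal transitions and with terms $b^k$ that tend to zero as $n\to\infty$.*

The lower bounds of Theorem 4.3 also hold in this setting. The proofs are in Appendix F.

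## 6 Conclusions

We have determined the infinite-horizon, mean-square closure of deep selective SSMs. Each layer adds one level of rigid memory, and an orthogonal linear layer adds everything that a non-expansive nonlinear layer can. In this regime, expressivity is governed by depth and by the compact groups available to the transitions.

**Limitations.** The constructions use real arithmetic and general continuous gates, for which we give no modulus of continuity. Replacing the gates by MLPs preserves depth and state size, but guarantees accuracy only up to a finite horizon. For infinite $U$ the constructed gates are fading-memory filters, which need not be realizable exactly by one finite-dimensional layer. We do not treat non-ergodic tasks, states with unbounded second moments, or training.

## A Rigid Observables

Lemmas A.1 and A.4 hold in any ergodic stationary process containing the input. For a factor $\mathcal B$, write $\mu_b$ for the conditional law of the whole path given $\mathcal B$. The shift maps $\mu_b$ to $\mu_{Tb}$.

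Call an observable $w$ *orthogonal over $\mathcal B$* if $w_0=Aw_{-1}$ for a $\mathcal B$-measurable orthogonal matrix $A$. Such a $w$ is rigid over $\mathcal B$ and over every larger factor. By ergodicity, $|w_0|$ is constant.

We repeatedly use the fact that a monotone stationary real sequence is almost surely constant in time.

**Lemma A.1.**

(a) *If the function $\langle w_0,w_0'\rangle$ of two replicas is shift-invariant, then $w$ is orthogonal over $\mathcal B$. The matrix $A$ can be taken to be a Borel function of $\mathbb E[w_0w_{-1}^\top\mid\mathcal B]$.*

(b) *If $v$ is rigid over $\mathcal B$, then (a) applies to $\bar v:=v-\mathbb E[v\mid\mathcal B]$.*

*Proof.* (a) For almost every $b$, define $J_n:\mathbb R^N\to L^2(\mu_b)$ by $J_ne=\langle w_n,e\rangle$. The hypothesis says that $J_0J_0^*=J_{-1}J_{-1}^*$. Hence $w_0=Qw_{-1}$, $\mu_b$-almost surely, for some orthogonal $Q$.

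Let $\Sigma=\mathbb E[w_{-1}w_{-1}^\top\mid\mathcal B]$, so that $\mathbb E[w_0w_{-1}^\top\mid\mathcal B]=Q\Sigma$. Any orthogonal polar factor of this matrix agrees with $Q$ on the range of $\Sigma$, which contains $w_{-1}$ almost surely. Take a Borel choice of polar factor.

(b) Centering $-\frac12|v_0-v_0'|^2$ in each replica gives $\langle\bar v_0,\bar v'_0\rangle$. Centering commutes with the shift. ∎

**Lemma A.2 (Causality).** *Let $\mathcal B$ be the factor generated by the input and a tower $v^1,\dots,v^k$, and put $s_n=(x_n,v_n^{\le k})$.*

(a) *$\mathcal B=\mathcal U\vee\sigma(s_0)$, and $s_{-1}$ is a function of $s_0$.*

(b) *The conditional law of the past $(u_n,Y_n)_{n\le0}$ given $\mathcal B$ is a function of $s_0$.*

(c) *If $v^{k+1}$ extends the tower, then $\mathbb E[v_n^{k+1}\mid\mathcal B]$ is a function of $s_n$, and*

$$\bar v^{k+1}_n=A^{k+1}(s_n)\,\bar v^{k+1}_{n-1}\tag{2}$$

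*for a Borel map $A^{k+1}$ with orthogonal values.*

*Proof.* Statement (a) is trivial for $k=0$. Suppose it holds for $k$. Since $\sigma(x_0)\subseteq\sigma(s_0)\subseteq\mathcal F_0$, absence of feedback makes the future tokens conditionally independent of $\mathcal F_0$ given $s_0$. This gives (b), and then Lemma A.1 gives (c). Recursion (2) can be solved forwards and backwards, which gives (a) for $k+1$. ∎

**Lemma A.3.** *Let $\mathcal B$ be as in Lemma A.2. Let $\kappa$ be a bounded, symmetric, shift-invariant function of two replicas, and let $\kappa_b$ be the associated integral operator on $L^2(\mu_b)$. There are countably many observables, $\mathcal F_0$-measurable at time zero and orthogonal over $\mathcal B$, whose coordinates form an orthonormal basis of $(\ker\kappa_b)^\perp$ for almost every $b$.*

*Proof.* An invariant function of a stationary process is measurable with respect to its past: approximate it by a function of a finite window, and shift the window backwards. So $\kappa$ is a function of the two pasts. By Lemma A.2(b), $\kappa_b$ is then a compact self-adjoint operator on functions of the past, depending measurably on $s_0$ alone.

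The shift intertwines $\kappa_b$ and $\kappa_{Tb}$. By ergodicity, the nonzero eigenvalues and their finite multiplicities are constant.

For each nonzero eigenvalue, project a fixed dense sequence of continuous functions of the past onto the eigenspace and apply Gram–Schmidt. This gives an orthonormal basis $w_0$ of the eigenspace that is $\mathcal F_0$-measurable. The function $\langle w_0,w_0'\rangle$ is the kernel of the spectral projection, so it is invariant. Apply Lemma A.1(a). ∎

**Lemma A.4.** *Let $w$ be orthogonal over a factor $\mathcal C$, with $A$ taking values in a closed subgroup $G\subseteq O(N)$.*

(a) *Almost surely, $\operatorname{Law}(w_0\mid\mathcal C)$ is a $G$-translate of the normalized volume on a fixed orbit of a fixed closed subgroup of $G$.*

(b) *If $\mathcal C\subseteq\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ are factors, then $\operatorname{Law}(w_0\mid\bigvee_j\mathcal C_j)=\operatorname{Law}(w_0\mid\mathcal C_i)$ for some finite $i$.*

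*Proof.* (a) Let $\lambda_n=\operatorname{Law}(w_n\mid\mathcal C)$. Then $(\lambda_0,w_0)=A\cdot(\lambda_{-1},w_{-1})$. These pairs lie in a compact metrizable space on which $G$ acts continuously, so the orbit space is metrizable. By ergodicity, $(\lambda_0,w_0)$ lies almost surely in a single orbit $G\cdot(\lambda_*,w_*)$.

Let $H$ be the stabilizer of $\lambda_*$, and write $\lambda_0=\gamma\lambda_*$ with $\gamma$ a Borel function of $\lambda_0$. Then $w_0\in\gamma Hw_*$ almost surely, so $\lambda_*$ is carried by $Hw_*$. Being $H$-invariant, it is the normalized volume of this compact submanifold.

(b) By (a), the support of $\operatorname{Law}(w_0\mid\mathcal C_j)$ is a compact submanifold whose dimension and number of components are deterministic. These supports decrease with $j$ almost surely. First the dimension and then the number of components must stabilize, after which the supports coincide. The laws are determined by their supports, so they stabilize too. Martingale convergence finishes the proof. ∎

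## B The Lower Bound

We prove Theorem 4.1(1). Assume $R<\infty$.

**Step 1: a stationary run.** Both $\sqrt R$ and $\sqrt{\mathcal E_L}$ are 1-Lipschitz functions of $y_0\in L^2(P)$. We may therefore assume that $y_0$ is continuous.

Set $z_n=0$ for $n<0$. Average the joint law of the task and $(z_n)$ over the first $N$ shifts, along a sequence of $N$ realizing $R$. Stability makes these averages tight. Any weak limit is stationary, has marginal $P$ on $\Omega$, and satisfies the closed condition (1) at all times. By lower semicontinuity, it has $\mathbb E|z_0|^2<\infty$ and $\mathbb E(y_0-o_0)^2\le R$.

Since $P$ is ergodic, almost every ergodic component of the limit still has marginal $P$. It also satisfies (1) and has finite second moments. It suffices to prove $\mathbb E(y_0-o_0)^2\ge\mathcal E_L$ in each such component. Fix one, and let $\mathcal W_k$ be the factor generated by the input and the first $k$ layers.

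**Step 2: every layer is orthogonal in suitable coordinates.** We claim that

$$\mathcal W_{k+1}=\mathcal W_k\vee\sigma(w_0)\quad\text{for some $w$ orthogonal over }\mathcal W_k.\tag{3}$$

Write $z=z^{k+1}$ and $\bar z=z-\mathbb E[z\mid\mathcal W_k]$. Replicas over $\mathcal W_k$ apply the same map to $z$ at each step.

If the layer is non-expansive, $|z_n-z_n'|$ is non-increasing and stationary. So $z$ is rigid, and we take $w=\bar z$.

If the layer is linear, then $\bar z_n=A_n\bar z_{n-1}$ with $A_n$ measurable for $\mathcal W_k$. Let $V_n\subseteq L^2(\mu_b)$ be the span of the coordinates of $\bar z_n$, where $\mu_b$ is the conditional law given $\mathcal W_k$. Then $V_n\subseteq V_{n-1}$, and $\dim V_n$ is stationary, so $V_n$ does not depend on $n$. Put

$$\Sigma_n=\mathbb E[\bar z_n\bar z_n^\top\mid\mathcal W_k],\qquad w_n=(\Sigma_n^{\dagger})^{1/2}\bar z_n,$$

where $\dagger$ denotes the pseudo-inverse. Then $\mathbb E|w_n|^2\le N_{k+1}$, and $\langle w_n,w_n'\rangle$ is the kernel of the orthogonal projection onto $V_n$. So $w$ is orthogonal by Lemma A.1(a), and $\bar z_n=\Sigma_n^{1/2}w_n$.

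In both cases, $w_0$ and $\mathcal W_k$ determine all $w_n$, and hence all $z_n$. This proves (3).

**Step 3: the network sees the task only through a tower.** We construct a tower of height $k$ in the task whose factor $\mathcal B_k\subseteq\mathcal F$ satisfies

$$\mathcal F\ \text{and}\ \mathcal W_k\ \text{are conditionally independent given}\ \mathcal B_k.\tag{4}$$

For $k=0$ take $\mathcal B_0=\mathcal W_0=\mathcal U$. Assume (4) for $k$, and take $w$ from (3).

Let $\omega$ be the path of the task, and let $\xi$ be the path of the input and the first $k$ layers. By (4), their conditional law given $\mathcal B_k$ is a product $\mu_b\otimes\nu_b$. For each integer $d\ge1$ define

$$h_d(\omega,\xi)=\mathbb E[w_0^{\otimes d}\mid\mathcal F\vee\mathcal W_k],\qquad
\kappa_d(\omega,\omega')=\int\langle h_d(\omega,\xi),h_d(\omega',\xi)\rangle\,\nu_b(d\xi).$$

The shift multiplies $h_d$ by an orthogonal matrix that depends only on $\xi$, and it maps $\nu_b$ to $\nu_{Tb}$. Thus $\kappa_d$ is a bounded, symmetric, invariant function of two replicas over $\mathcal B_k$.

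If $\phi\in\ker(\kappa_d)_b$, then

$$\int\Big|\int h_d(\omega,\xi)\phi(\omega)\,\mu_b(d\omega)\Big|^2\nu_b(d\xi)=0 .$$

By separability, for almost every $\xi$ the coordinates of $h_d(\cdot,\xi)$ are orthogonal to this kernel. They can therefore be expanded in the basis of Lemma A.3, with coefficients measurable for $\mathcal B_k\vee\mathcal W_k$.

List the observables supplied by Lemma A.3 for all $d$. Let $\mathcal B^{(j)}$ be generated by $\mathcal B_k$ and the first $j$ of them, and set $\mathcal C_j=\mathcal B^{(j)}\vee\mathcal W_k$. Every $h_d$ is measurable for $\bigvee_j\mathcal C_j$. Since $w_0$ is bounded, its moments determine its conditional law. Lemma A.4(b) now gives a finite $i$ with

$$\operatorname{Law}(w_0\mid\mathcal F\vee\mathcal W_k)=\operatorname{Law}(w_0\mid\mathcal B^{(i)}\vee\mathcal W_k).\tag{5}$$

Let $v^{k+1}$ be the concatenation of the first $i$ observables. It is rigid over $\mathcal B_k$, so it extends the tower, and the new factor is $\mathcal B_{k+1}=\mathcal B^{(i)}$.

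Because $\mathcal B_k\subseteq\mathcal B_{k+1}\subseteq\mathcal F$, the $\sigma$-algebras $\mathcal F$ and $\mathcal W_k$ remain conditionally independent given $\mathcal B_{k+1}$. Together with (3) and (5), the chain rule for conditional independence gives (4) for $k+1$.

**Step 4: conclusion.** The output $o_0$ is $\mathcal W_L$-measurable. By (4) and Lemma A.2(b),

$$\mathbb E(y_0-o_0)^2\ \ge\ \mathbb E\operatorname{Var}(y_0\mid\mathcal B_L\vee\mathcal W_L)
=\mathbb E\operatorname{Var}(y_0\mid\mathcal B_L)
=\mathbb E\operatorname{Var}(y_0\mid x_0,v_0^{\le L})\ \ge\ \mathcal E_L .\qquad∎$$

## C The Upper Bound

**Lemma C.1 (Continuous gates without drift).** *Let $G$ be a compact connected Lie group. Let $(s_n)$ be a stationary ergodic process in a compact metric space $S$, such that $s_{-1}$ is a function of $s_0$. For every Borel map $A:S\to G$ there are a continuous $C:S\to G$ and a Borel $B:S\to G$ with*

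$$C(s_n)=B(s_n)\,A(s_n)\,B(s_{n-1})^{-1}\quad\text{almost surely.}$$

*Proof.* Give $G$ a bi-invariant Riemannian distance $d$, and fix a Borel choice of shortest logarithm. Put $\eta_j=2^{-j}$. Choose positive integers $M_j\ge\operatorname{diam}(G)/\eta_j$, and numbers $\delta_j>0$ with $\sum_jM_j\delta_j<1$.

We construct Borel maps $A_j$ and continuous maps $C_j$ such that

$$P\big(A_j(s_0)\ne C_j(s_0)\big)\le\delta_j.\tag{6}$$

Take $A_1=A$, and obtain $C_1$ by applying the theorems of Lusin and Tietze to $\log A$.

Given $A_j$ and $C_j$, let $\rho:G\to G$ move each element towards the identity $e$, along its chosen geodesic, by distance $\eta_j$ or until it reaches $e$. Consider the recursion

$$\beta_n=\rho\big(C_j(s_n)\,\beta_{n-1}\,A_j(s_n)^{-1}\big).\tag{7}$$

Here $\beta_n$ is the error not yet repaid. Call $n$ *good* if $C_j(s_n)=A_j(s_n)$. Conjugation preserves the distance to $e$, so at a good time

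$$d(\beta_n,e)=\big(d(\beta_{n-1},e)-\eta_j\big)_+ .$$

After $M_j$ consecutive good times, $\beta_n=e$ regardless of earlier values. Such a run ends at time 0 with probability at least $1-M_j\delta_j>0$. By ergodicity, such runs occur arbitrarily far in the past.

Hence (7) has a unique solution on $\mathbb Z$, and $\beta_n$ depends only on $(s_m)_{m\le n}$. Since $s_n$ determines its own past, we can write $\beta_n=B_j(s_n)$, and

$$P\big(B_j(s_0)\ne e\big)\le M_j\delta_j .$$

Define $A_{j+1}(s_n)=\beta_nA_j(s_n)\beta_{n-1}^{-1}$. By (7) and right invariance, $d(A_{j+1},C_j)\le\eta_j$ almost surely. So $A_{j+1}=\exp(a)\,C_j$ for a Borel map $a$ with $|a|\le\eta_j$. By Lusin and Tietze there is a continuous $\tilde a$, with $|\tilde a|\le\eta_j$, that equals $a$ outside a set of probability at most $\delta_{j+1}$. Put $C_{j+1}=\exp(\tilde a)\,C_j$. Then (6) holds for $j+1$, and $\sup_Sd(C_{j+1},C_j)\le\eta_j$.

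The maps $C_j$ converge uniformly to a continuous $C$. By Borel–Cantelli, almost surely $B_j(s_n)=e$ and $A_j(s_n)=C_j(s_n)$ for all large $j$. Thus $B=\lim_jB_j\cdots B_1$ exists almost surely and satisfies the required identity. ∎

**Proposition C.2.** *For every tower $v^1,\dots,v^L$, with dimensions $N_k$, there is an orthogonal SSM with widths $N_k+1$ and a bounded stationary run $z$ such that $\sigma(x_n,z_n)=\sigma(x_n,v_n)$.*

*Proof.* Suppose the first $k$ layers have been constructed, and put $s_n=(x_n,z_n^{\le k})$. This process lies in a product of $\mathbb X$ and closed balls. By Lemma A.2, $s_{n-1}$ is a function of $s_n$, and $\bar v^{k+1}$ obeys (2) with a Borel orthogonal matrix $A(s_n)$.

Apply Lemma C.1 to $\operatorname{diag}(A,\det A)$ in the connected group $SO(N_{k+1}+1)$. Set

$$z^{k+1}_n=B(s_n)\,(\bar v^{k+1}_n,0).$$

Then $z_n^{k+1}=C(s_n)z^{k+1}_{n-1}$. Given $s_n$, the variables $z^{k+1}_n$ and $v_n^{k+1}$ determine each other. Extend $C$ outside the balls by radial retraction. ∎

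*Proof of Theorem 4.1(2).* By (2), the level-by-level concatenation of two towers is a tower. The $\sigma$-algebras $\sigma(x_0,v_0)$ therefore form a directed family that generates $\mathcal M_L$. Choose a tower with

$$\mathbb E\operatorname{Var}(y_0\mid x_0,v_0)\le\mathcal E_L+\epsilon/2,$$

and take the SSM of Proposition C.2. Choose a continuous $r$ within squared $L^2$ distance $\epsilon/2$ of $\mathbb E[y_0\mid x_0,z_0]$. By Pythagoras, the error at time 0 is at most $\mathcal E_L+\epsilon$. By stationarity, it is the same at every time. ∎

## D The Diagonal Case

*Proof of Theorem 4.3.* For the lower bounds, work in an ergodic stationary run, as in Step 1 of Appendix B.

Let $z_n=a_nz_{n-1}+b_n$ be one complex coordinate of layer $k+1$. Center it over $\mathcal W_k$, and put $\sigma_n^2=\mathbb E[|\bar z_n|^2\mid\mathcal W_k]$. Then $\sigma_n=|a_n|\sigma_{n-1}$. The event $\{\sigma_n=0\}$ increases with $n$, so it has probability 0 or 1. If it has probability 1, the coordinate is $\mathcal W_k$-measurable. Otherwise $\chi_n=\bar z_n/\sigma_n$ satisfies

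$$\chi_n=\frac{a_n}{|a_n|}\,\chi_{n-1},\qquad|\chi_n|=1,\qquad\mathbb E[\chi_n\mid\mathcal W_k]=0,\tag{8}$$

where the second identity uses ergodicity. Thus $\mathcal W_{k+1}$ is generated by $\mathcal W_k$ and finitely many such variables $\chi_0^1,\dots,\chi_0^q$.

*Part 1.* If $a_n\ge0$, then $\chi$ is invariant and hence constant, which contradicts (8). So $\mathcal W_L=\mathcal U$, and the error is at least $\mathbb E\operatorname{Var}(y_0\mid\mathcal U)=\mathcal E_0$. Continuous readouts of $x_n$ alone approach $\mathcal E_0$.

*Part 2, lower bound.* Let $\tau_c$ replace every $g_n$ by $g_nc$ and fix all other variables. We show that the law of $(u,g,z^{\le k})$ is invariant under $\tau_c$ for $c\in K_k$. This holds for $k=0$. Assume it for $k$.

Let $\chi$ be a product of integer powers of the $\chi^i$, and put $\psi=\mathbb E[\chi_0\mid\mathcal F\vee\mathcal W_k]$. By (8), $\psi\circ T=\beta\psi$ for a $\mathcal W_k$-measurable $\beta$ of modulus one. For $c\in K_k$, the function $\psi\circ\tau_c$ satisfies the same equation. Hence $|\psi|$ and $(\psi\circ\tau_c)\overline\psi$ are invariant, and so constant.

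It follows that either $\psi=0$, or $\psi\circ\tau_c=\lambda(c)\psi$ for a continuous character $\lambda$ of $K_k$. In both cases $\psi$ is invariant under $K_{k+1}$. The functions $\psi$ determine the conditional law of $(\chi_0^1,\dots,\chi^q_0)$, which completes the induction.

Consequently,

$$\mathbb E(F(x_0,g_0)-o_0)^2=\mathbb E\int_{K_L}(F(x_0,g_0c)-o_0)^2\,dc .$$

The inner integral is smallest when $o_0$ is the mean over $c$, and this gives the stated value.

*Part 2, upper bound.* The compact abelian Lie group $K_k/K_{k+1}$ embeds in a torus. So there is a continuous homomorphism $\iota_k$ from $K_k$ to a torus with kernel $K_{k+1}$. Fix a Borel section $\ell_k:K/K_k\to K$, and set

$$v^{k+1}_n=\iota_k\big(\ell_k(g_nK_k)^{-1}g_n\big).$$

By induction, $v_n^{\le k}$ and the coset $g_nK_k$ determine each other. Moreover,

$$v^{k+1}_n=\iota_k\big(\ell_k(g_nK_k)^{-1}\,\alpha(x_n)\,\ell_k(g_{n-1}K_k)\big)\,v_{n-1}^{k+1}.$$

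This is a unitary diagonal recursion whose multiplier is a Borel function of $(x_n,v_n^{\le k})$. Repeat the proof of Proposition C.2, applying Lemma C.1 in the torus. The resulting diagonal SSM determines $g_nK_L$. A continuous readout then approximates the mean of $F$ over this coset. ∎

*Proof of Proposition 4.4.* By Lemma A.2(c), we may assume that $v$ is centered and $v_n=A(x_n)v_{n-1}$. Adjoin a process $h_n=A(x_n)h_{n-1}$ in $O(N)$, with $h_0$ independent and Haar distributed, and pass to an ergodic component. Then $h_n^{-1}v_n$ is invariant, so it equals a constant $v_*$.

Apply Lemma A.4(a) to $O(N)$ acting on matrices by left multiplication. It shows that $\operatorname{Law}(h_0\mid\mathcal U)$ is the Haar measure on a left coset of a fixed closed subgroup $K$.

This coset depends only on $x_0$. Indeed, $m_n=\mathbb E[h_n^{\otimes d}\mid\mathcal U]$ satisfies $m_n=A(x_n)^{\otimes d}m_{n-1}$. So for $n\ge0$,

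$$\|\mathbb E[m_0\mid x_n]\|_2=\|\mathbb E[m_n\mid x_n]\|_2=\|\mathbb E[m_0\mid x_0]\|_2 .$$

Letting $n\to\infty$ shows that $m_0$ is a function of $x_0$, for every $d$.

Write the coset as $\gamma(x_0)K$ with $\gamma$ Borel. Then $g_n=\gamma(x_n)^{-1}h_n$ is a group task, with $\alpha(x_n)=\gamma(x_n)^{-1}A(x_n)\gamma(x_{n-1})$, and $v_n=\gamma(x_n)g_nv_*$. ∎

## E Nonlinear Layers and Chaining

*Proof of Corollary 4.2.* We construct a tower with $\sigma(x_0,v_0^{\le k})=\sigma(x_0,Y_0^{\le k})$, and then apply Proposition C.2. Suppose the first $k$ levels are built, with factor $\mathcal B$, and write $Z=Y^{k+1}$.

If this layer is non-expansive, $Z$ is rigid over $\mathcal B$, as in Step 2 of Appendix B. Take $v^{k+1}=Z$.

If it is locally attracting, we show that its conditional law is finitely supported, a phenomenon due to Le Jan (1987). Whenever a replica $Z_0'$ is sufficiently close to $Z_0$, we have $|Z_n-Z_n'|\to0$. By Poincaré recurrence, this forces $Z_0'=Z_0$ almost surely. So $\lambda_0=\operatorname{Law}(Z_0\mid\mathcal B)$ gives no mass to some punctured ball around $Z_0$. Since $Z_0$ lies in the support of $\lambda_0$, it is an atom.

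The mass $\lambda_n(\{Z_n\})$ is non-decreasing and stationary, hence a deterministic constant. Therefore $\lambda_0$ is uniform on a fixed finite number of points. By Lemma A.2(b), these points are functions of $s_0$.

Order the points lexicographically, and let $v^{k+1}_0$ be the one-hot vector of the rank of $Z_0$. The event $\{Z_n=Z_n'\}$ increases with $n$, so by stationarity it does not depend on $n$. Hence $v^{k+1}$ is rigid. ∎

*Proof of Proposition 4.5.* (a) The map for $u=1$ is the ergodic skew shift (Furstenberg, 1961). An i.i.d. composition of measure-preserving maps with no common nonconstant invariant function gives an ergodic process (Kakutani, 1951). So this is a task. The observables $e^{2\pi iY^k}$ form a tower, and thus $\mathcal E_L=0$.

For $k<L$, take replicas over $\mathcal G_k=\mathcal U\vee\sigma(Y_0^{\le k})$. Their difference $D=Y'-Y$ has its first $k$ coordinates equal to zero. The shift acts on $(Y,D)$ by a unipotent linear map followed by a token-dependent translation.

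Expand an invariant $L^2$ function in a Fourier series in $(Y_0,D_0)$, with $\mathcal U$-measurable coefficients. The norms of the coefficients are constant along orbits of frequencies. These orbits are infinite unless the frequency involves only $Y^1$ and $D^{k+1}$. So the function depends on each replica only through $\mathcal G_{k+1}$.

Apply this to $\langle\bar v_0,\bar v_0'\rangle$ for an observable $v$ rigid over $\mathcal G_k$. The coordinates of $\bar v_0$ lie in the range of this kernel, so $v$ is $\mathcal G_{k+1}$-measurable. By Lemma A.1, rigidity passes to larger factors. Induction now shows that every tower of height $L-1$ is $\mathcal G_{L-1}$-measurable. Finally, $Y_0^L$ is independent of $\mathcal G_{L-1}$.

(b) If $v$ is rigid over $\mathcal U$, then $\langle\bar v_0,\bar v_0'\rangle$ is invariant with mean zero, and hence vanishes. So $\bar v=0$, and $v_0$ is a function of $x_0$. Induction gives $\mathcal M_L=\mathcal M_0$.

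(c) The eigenvalues of the Thue–Morse process are the dyadic roots of unity, and $y_0$ is orthogonal to all eigenfunctions (Keane, 1968). Suppose the first $k$ levels of a tower are periodic. By ergodicity they take finitely many values. By (2), the coordinates of the next level then lie in a finite-dimensional shift-invariant space. They are finite sums of eigenfunctions, and so periodic. Thus every tower is periodic, and $\mathbb E[y_0\mid\mathcal M_L]=0$. ∎

## F Fixed Initial States

*Proof of Theorem 5.1.* We first check that $P$ has no feedback. Let $\phi$ be a function of finitely many future tokens, and let $\hat\phi$ be its conditional expectation given the full stationary token history. Let $H$ be a continuous function of a finite past window of $(u,Y)$. Since $Y_n$ is a function of past tokens, $\mathbb E[\phi H]=\mathbb E[\hat\phi H]$ at every sufficiently late time. Approximating $\hat\phi$ in $L^1$ by functions of finitely many tokens passes this identity to $P$.

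For the lower bound, the averaging in Step 1 of Appendix B again produces a stationary run with marginal $P$. Appendix B and the lower bounds of Appendix D apply to this run unchanged.

For the upper bound, take the stationary SSM of Theorem 4.1(2), with gates $C^k$, readout $r$ and risk $R_*\le\mathcal E_L+\epsilon$. Scale its states into unit balls. Extend its maps to finite histories by replacing the padding with a fixed token.

Its stationary state is a function $\zeta$ of the past of $(u,Y)$. Choose continuous functions $\zeta_i$ of finite past windows, with values in the same balls, such that $\zeta_i\to\zeta$ in $L^1(P)$. Evaluate $\zeta_i$ along the actual sequence to obtain $\hat z_n$, setting $\hat z_n=0$ until its window is full. The time averages of

$$\mathbb E\big|\hat z^k_n-C^k(x_n,\hat z_n^{<k})\hat z^k_{n-1}\big|\qquad\text{and}\qquad\mathbb E\big(y_n-r(x_n,\hat z_n)\big)^2\tag{9}$$

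converge, and their limits tend to $0$ and $R_*$ as $i\to\infty$. Now let $i$ grow sufficiently slowly with $n$. This gives a single sequence $\hat z_n$, a function of $u_1,\dots,u_n$, for which the averages of (9) tend to $0$ and $R_*$.

Start from $z_0=0$ and define the layers in order by

$$z^k_n=C^k(x_n,z_n^{<k})\,z^k_{n-1}+b^k(x_n).$$

The term $b^k(x_n)$ moves the state straight towards $\hat z_n^k$, by distance $\eta_n$ or until it arrives. Here $\eta_n\downarrow0$ is a positive deterministic sequence, chosen below separately for each $k$. The states stay in the unit balls.

The term $b^k$ is a function of the word read so far. Set it to zero on infinite histories. It is continuous, because finite histories are isolated points and $\eta_n\to0$.

Put

$$d_n=|z^k_n-\hat z_n^k|,\qquad e_n=|\hat z^k_n-C^k(x_n,z_n^{<k})\hat z^k_{n-1}|.$$

Suppose inductively that $z^{<k}_n=\hat z_n^{<k}$ outside a vanishing expected fraction of times. By (9),

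$$\bar e_N:=\frac1N\Big(2+\sum_{n\le N}\mathbb Ee_n\Big)\longrightarrow0 .$$

Orthogonality gives $d_n\le(d_{n-1}+e_n-\eta_n)_+$, and hence

$$\eta_n\mathbf 1\{d_n>0\}\le d_{n-1}-d_n+e_n .$$

Choose $\eta_N=\sup_{M\ge N}\sqrt{\bar e_M}$. Summing and taking expectations yields

$$\frac1N\sum_{n\le N}\mathbb P(d_n>0)\le\frac{\bar e_N}{\eta_N}\le\sqrt{\bar e_N}\longrightarrow0 .$$

This completes the induction on $k$. By (9), the long-run risk of the resulting SSM is $R_*$. ∎
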